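# ON THE ASYMPTOTICALLY UNIFORM SAMPLING OF THE REAL ZEROS OF KOSTLAN SYSTEMS WITH COMPARABLE DEGREES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Kantorovich type theorem recognizes a good initial point but does not produce one. We consider $n$ independent Kostlan forms in $n+1$ real variables, whose degrees are at least 2 and have bounded ratio. We give a randomized algorithm, of polynomial cost in the real number model, which with high probability returns a point satisfying the Kantorovich condition. The corresponding zero is asymptotically uniform among all real zeros on the sphere: the total variation error, averaged over the system, tends to 0 as $n\to\infty$. Consequently, with high probability, all but a vanishing fraction of the real zeros can be located at polynomial cost per zero.

## §1. Introduction

The ABS methods [1] were carried over to nonlinear systems in [2]. Huang [9] rewrote the nonlinear algorithm as a Newton step plus a remainder and derived Kantorovich type conditions, with the aim of guiding the choice of the initial point. Such conditions do not say how to obtain an initial point, or which solutions can be reached at reasonable cost. We study both questions for the random system

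$$F(x)=(f_1(x),\dots,f_n(x))=0,\qquad x\in\mathbb S=\{x\in\mathbb R^{n+1}:|x|=1\}. \tag{1.1}$$

The $f_i$ are independent Kostlan forms, that is, centered Gaussian homogeneous polynomials with $\mathbb Ef_i(x)f_i(y)=\langle x,y\rangle^{d_i}$. Let $d=\max d_i$, let $N$ be the number of coefficients, and let $\mathcal Z$ be the set of solutions. We assume throughout:

**(A)** $d_i\ge2$ and $d\le\varrho d_i$ for all $i$, where $\varrho$ is a fixed constant.

This covers equal degrees of any size and all bounded degree patterns.

Over $\mathbb C$, finding one zero is Smale's 17th problem [21]. Beltrán and Pardo [4] find a uniformly distributed complex zero in average polynomial time, and Lairez [12] finds a zero in average time $N^{1+o(1)}$. These methods do not give real zeros efficiently, since the expected proportion of real zeros is $(d_1\cdots d_n)^{-1/2}$ [20].

Over $\mathbb R$, Montanari and Subag [14] find, in polynomial time and with high probability, a common zero of $n-O(\sqrt{n\log n})$ of the equations. They solve the square system when $d\ge(n+1)^2$. Kahle and Hauenstein [10] explore real varieties by Monte Carlo methods. Sampling in total variation is known for spherical spin glasses at sufficiently high temperature [7, 8]. In (1.1), by contrast, the target consists of exponentially many isolated points.

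Put $A=(nd)^2$. We call $x\in\mathbb S$ an *initial point* if

$$\max_{\mathbb S}|F|\le A,\qquad \|(F'(x)|_{x^\perp})^{-1}\|_{\rm op}\le A,\qquad |F(x)|\le 2A^{-9}. \tag{1.2}$$

By Property 2.2 below, Newton's method in the plane $x+x^\perp$ then converges quadratically to a positive multiple of some $\zeta\in\mathcal Z$. We say that $x$ is an initial point *for* $\zeta$.

For an $n\times n$ matrix $J$ with rows $J_i^T$, consider the orthogonal ABS recursion $H_1=I$, $H_{i+1}=H_i-H_iJ_iJ_i^TH_i/J_i^TH_iJ_i$. Put

$$\Delta_K(J)=c_K\prod_{i\le n-K}|H_iJ_i|,$$

where $c_K$ makes the mean equal to 1 for standard Gaussian $J$. Thus $\Delta_n=1$ and $\Delta_0=c_0|\det J|$.

Let $(F_\tau)_{0\le\tau\le1}$ be a Brownian motion in the space of systems with $F_1=F$. Given $F$, it is a Brownian bridge and can be simulated. We always write $\tau=1-\eta^2$. Let $J(x)$ be the matrix of $F_\tau'(x)|_{x^\perp}$ in an orthonormal basis, with row $i$ divided by $\sqrt{\tau d_i}$. A pair $(\eta,K)$ defines the weight

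$$w(x)=\varphi(x)\Delta_K(J(x)),\qquad \varphi(x)=\eta^{-n}\exp(-|F_\tau(x)|^2/2\eta^2). \tag{1.3}$$

Let $M=(nd)^{C_0}$, where $C_0$ is a large absolute integer. Let $K_0=0$, $K_1=\lceil\log n\rceil$ and $K_i=K_{i-1}^{10}$ for $2\le i\le I$, where $I$ is the last index with $K_I\le n^{1/10}$. Let $K_{I+1}=n$. The schedule starts at $\tau=1/n$, $K=n$, and moves from $(\eta,K_i)$ as follows.

* If $i\ge2$ and $n\eta\le K_{i-1}^{1/20}$, or if $i=1$ and $\eta\le A^{-10}$, replace $K_i$ by $K_{i-1}$ (a *pivot step*).
* Otherwise replace $\eta^2$ by $(1-1/M)\eta^2$ (a *cooling step*).

It stops when $K=0$. This gives weights $w_0,\dots,w_T$ with $T=O(M\log(nd))$. Put $r_j=w_{j+1}/w_j$.

A Metropolis step for $w_j$ proposes the normalization $y$ of $x+\eta(nd)^{-3}z$, with $z$ standard Gaussian, and accepts it with probability $\frac12\min\{1,w_j(y)/w_j(x)\}$. Let $\Pi_j$ be the kernel of $M$ such steps.

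**Algorithm (S)**

Step 0: Simulate the bridge at the times of the schedule. Draw $x_0$ uniformly on $\mathbb S$. Set $\Omega_0=w_0(x_0)$ and $j:=0$.

Step 1: Draw $y_1,\dots,y_M$ independently from $\Pi_j(x_j,\cdot)$. Let $\hat r_j=M^{-1}\sum_\nu r_j(y_\nu)$.

Step 2: Choose $x_{j+1}=y_\nu$ with probability proportional to $r_j(y_\nu)$. Set $\Omega_{j+1}=\Omega_j\hat r_j$ and $j:=j+1$. If $j<T$, return to Step 1.

Step 3: Perform $n^6$ independent runs of Steps 0–2. Output the point $x_T$ of one run, chosen with probability proportional to its weight $\Omega_T$.

Arithmetic operations, comparisons, square roots, exponentials, and uniform or Gaussian random numbers have unit cost.

We prove that, under (A), the output is an initial point for an asymptotically uniform element of $\mathcal Z$ (Theorem 4.1). Hence almost all real zeros can be located at polynomial cost per zero (Theorem 4.2). Both statements hold with probability tending to 1 as $n\to\infty$, not for every input. The constants are large, and no practical efficiency is claimed.

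The weighting scheme is that of annealed importance sampling [15] with Rosenbluth selection [18]. Its cost is judged under the reweighted law, as in [5]. Planting [3] and Brownian disorder [6] are also known devices. The main new step is Theorem 3.1: the first order change of the weight is a divergence plus a small remainder. This is in the spirit of the fluctuation-dissipation equations of [13]. We obtain it from a damped Newton field, corrected repeatedly along a damped ABS projector. No bound on a mixing time is needed.

## §2. Preliminaries

We assume $n\ge n_0(\varrho)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Constants in $\lesssim$ may depend on $\varrho$ and on fixed exponents $p,q$. We write poly for a quantity bounded by $(nd)^C$, with $C$ absolute and independent of $C_0$.

**Property 2.1** ([20], [22]; see also [23])**.** *For standard Gaussian $J$,*

$$\mathcal N:=\mathbb E\#\mathcal Z={\rm vol}(\mathbb S)(2\pi)^{-n/2}(d_1\cdots d_n)^{1/2}\,\mathbb E|\det J|=2(d_1\cdots d_n)^{1/2}.$$

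*Moreover $\mathbb E|\#\mathcal Z/\mathcal N-1|\to0$ as $n\to\infty$, uniformly in the degrees $d_i\ge2$.*

**Property 2.2.** Kellogg's inequality [11] bounds the operator norms of $F'$ and $F''$ on $\mathbb S$ by $d\max_{\mathbb S}|F|$ and $d^2\max_{\mathbb S}|F|$. A union bound over a $1/2d$-net then gives $\max_{\mathbb S}|F|\lesssim\sqrt{n\log d}$ with probability $1-o(1)$.

Under (1.2), $F'$ is $A^2$-Lipschitz within distance $1/d$ of $x$ in $x+x^\perp$. The Kantorovich number is therefore at most $2A^{-5}<1/2$. By Kantorovich's theorem [17], Newton's method converges quadratically, and $|\zeta-x|\le4A^{-8}$.

**Property 2.3.** For Gaussian $J$, the numbers $|H_iJ_i|$ are independent $\chi_{n-i+1}$ variables. We have $\mathbb E\chi_j^2/(\mathbb E\chi_j)^2=1+1/2j+O(j^{-2})$, and every other fixed normalized moment is $1+O(1/j)$ for large $j$. Hence

$$\mathbb E[\Delta_K(\Delta_{K'}/\Delta_K)^2]\lesssim\sqrt K\quad(K'<K),\qquad \mathbb E\Delta_K^{\pm p}\le n^{C_p}\quad(K\ge K_1). \tag{2.1}$$

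Let $K\ge K_1$ and $\Gamma=\nabla_J\log\Delta_K$. As a function of a row $i\le n-K$, $\Delta_K$ is proportional to the length of a projection of that row onto $K+1$ dimensions. This has three consequences.

(i) The Laplacian of $\Delta_K$ is $K|\Gamma|^2\Delta_K$.

(ii) Under the density $\Delta_K$, $|\Gamma|^2$ is a sum of $n-K$ variables with law $\chi_{K+2}^{-2}$. So $\|\Gamma\|_p\lesssim\sqrt{n/K}$.

(iii) Under this density, each row has, given the others, a density of $L^2$ norm at most $\sqrt2$ with respect to the Gaussian law. So Gaussian moment bounds for one row carry over by the Cauchy–Schwarz inequality.

**Property 2.4** ([16, §§1.4–1.5])**.** Let $\partial_{ij}=\partial/\partial J_{ij}$, $\nabla=(\partial_{ij})$ and $\delta W=\sum(J_{ij}-\partial_{ij})W_{ij}$. The semigroup $O_t=e^{-t\delta\nabla}$ is given by

$$O_tV(J)=\mathbb EV(e^{-t}J+\sqrt{1-e^{-2t}}Z),$$

with $Z$ standard Gaussian, and $\nabla O_t=e^{-t}O_t\nabla$. For Hilbert space valued functions and Gaussian $L^p$ norms $\|\cdot\|_{p,0}$, $2\le p<\infty$,

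$$\|\nabla O_tV\|_{p,0}\le(e^{2t}-1)^{-1/2}\|V\|_{p,0}. \tag{2.2}$$

Meyer's inequalities hold with constants independent of the dimension:

$$\|\nabla^2V\|_{p,0}\lesssim\|\delta\nabla V\|_{p,0}+\|V\|_{p,0},\qquad \|\delta W\|_{p,0}\lesssim\|W\|_{p,0}+\|\nabla W\|_{p,0}. \tag{2.3}$$

We next describe the planted law. Fix $(\eta,K)$. Let $U=\tau^{-1/2}F_\tau$, let $G$ be an independent Kostlan system, and let $x$ be uniform on $\mathbb S$. Let $\mu$ be the law of $(U,G,x)$ multiplied by $w(x)$. It is a probability law.

Functions invariant under simultaneous rotations can be studied at $x=e_0$. For $z\in e_0^\perp$ write

$$U_i(te_0+z)=\sum_r\binom{d_i}{r}^{1/2}t^{d_i-r}\langle u_i^{(r)},z^{\otimes r}\rangle,$$

and likewise for $G$. Under the Kostlan law, the $u_i^{(r)}$ are independent standard Gaussian symmetric tensors. Put $u_i^{(0)}=\eta\xi_i$, $u_i^{(1)}=J_i$ and $u_i^{(2)}=B_i$. Under $\mu$, the matrix $J$ has density $\Delta_K$. The variables $\xi$, $B$, the higher tensors and $G$ are standard Gaussian and independent of $J$ and of one another.

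Let $D_l$ be $d^{-1/2}$ times differentiation along the rotation of $U$ and $G$ in the plane $(e_0,e_l)$. Differentiating the expansion gives

$$D_l=\sum_{i,r,\alpha}\gamma_{ir}\Big(u^{(r+1)}_{i,l\alpha}\frac{\partial}{\partial u^{(r)}_{i,\alpha}}-u^{(r)}_{i,\alpha}\frac{\partial}{\partial u^{(r+1)}_{i,l\alpha}}\Big)+(\text{the same for }G), \tag{2.4}$$

where $\gamma_{ir}^2=(r+1)(d_i-r)/d$. Here $\alpha$ runs over $r$-tuples, and derivatives are taken along symmetrized basis tensors. By (A), $\gamma_{i0}$ and $\gamma_{i1}$ lie in $[\varrho^{-1/2},\sqrt2]$.

For a Gaussian coordinate other than those of $J$, let $c_{i,\alpha}$ be the derivative and $c^*_{i,\alpha}$ its adjoint, so that the coordinate equals $c_{i,\alpha}+c^*_{i,\alpha}$. For $\xi_i$ and $B_{ijl}$ we write $a_i$ and $b_{ijl}$. Then

$$[b_{ijl},b^*_{i'j'l'}]=\tfrac12\delta_{ii'}(\delta_{jj'}\delta_{ll'}+\delta_{jl'}\delta_{lj'}). \tag{2.5}$$

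Let $\mathcal P_q$ consist of the arrays of functions that are linear in $G$ and, for fixed $J$, are polynomials of degree at most $q$ in the remaining tensors of order at most $q$. For such arrays, $|V|$ includes the $L^2$ norm over all variables except $J$, and $\|V\|_p=(\mathbb E_\mu|V|^p)^{1/p}$. By hypercontractivity this is equivalent to the $L^p(\mu)$ norm. We write $|V|_G$ for the $L^2$ norm over $G$ alone. The Hermite expansion gives

$$|(c_\beta V)_\beta|\le\sqrt q\,|V|,\qquad \Big|\sum_\beta c_\beta^*V_\beta\Big|\le\sqrt{q+1}\,|(V_\beta)_\beta|. \tag{2.6}$$

**Property 2.5.** *Let $D^*Y=\sum_lD_l^*Y_l$, with adjoints taken in $L^2(\mu)$. For $Y\in\mathcal P_q$ put $\hat Y_{ij}=\gamma_{i1}\sum_lb_{ijl}Y_l$ and $\check Y_{il}=\gamma_{i0}a_iY_l$. Then*

$$\begin{aligned}D^*Y={}&\sum_{i,l}\gamma_{i0}a_i^*(\tau\eta^{-1}J_{il}+\eta\partial_{il})Y_l+\delta(\hat Y-\eta\check Y)\\&-\sum_{i,j,l}\gamma_{i1}b^*_{ijl}\partial_{ij}Y_l+E^-Y-E^+Y+E^\Gamma Y.\end{aligned} \tag{2.7}$$

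*Here $E^-Y=\sum\gamma_{ir}c^*_{i,\alpha}c_{i,l\alpha}Y_l$ and $E^+Y=\sum\gamma_{ir}c^*_{i,l\alpha}c_{i,\alpha}Y_l$, the sums being over $r\ge2$ for $U$ and $r\ge0$ for $G$. Moreover*

$$|E^+Y|\lesssim|Y|,\qquad |E^\Gamma Y|\lesssim|\Gamma|(|Y|+|\hat Y|). \tag{2.8}$$

**Proof.** Rotations preserve the Kostlan law, so $D_l^*=-D_l-D_l\log w$. We have

$$D_l\log w=-\tau\eta^{-1}\sum_i\gamma_{i0}\xi_iJ_{il}+\sum_{i,j}\Gamma_{ij}(\gamma_{i1}B_{ijl}-\gamma_{i0}\eta\xi_i\delta_{jl}).$$

Insert (2.4), write each coordinate other than those of $J$ as $c+c^*$, and use $\tau-1=-\eta^2$. Collect the terms containing $\Gamma$ in $E^\Gamma$. This gives (2.7), and (2.6) gives (2.8). The identity extends by approximation to fields with one Sobolev derivative in $J$. ∎

## §3. Decomposition of the Weight Increment

Fix a pair $(\eta,K)$ from which the schedule makes a cooling step. Write $\Delta=\Delta_K$ and

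$$m=n\eta,\qquad h=\sqrt\tau\,\langle\xi,G(e_0)\rangle .$$

Let $k\in(0,n)$ be the positive root of $k^2=(n\eta^2-\eta)k+m$. Put $\lambda^2=k^2/(n-k)$ and $\omega=n/k$. The equation for $k$ gives

$$\max\{n\eta^2,\tfrac12\sqrt m\}\le k\le n\eta^2+\sqrt m,\qquad \tau\lambda^2=k\eta^2+\eta,\qquad \lambda^{-2}\le\tau n/k^2. \tag{3.1}$$

Define

$$S=(JJ^T+\lambda^2I)^{-1},\quad P=J^TS,\quad H=I-PJ,\quad \kappa={\rm tr}\,H=\lambda^2{\rm tr}\,S,\quad \theta=1+\eta(k-\kappa).$$

The choice of $\lambda$ yields the cancellation $\tau\lambda^2-\eta^2\kappa=\eta\theta$. We have $0\preceq H\preceq I$, $JH=\lambda^2P^T$, and

$$dP=H\,dJ^TS-P\,dJ\,P,\qquad dH=-H\,dJ^TP^T-P\,dJ\,H.$$

It follows that

$$|H|\le\sqrt\kappa,\quad |P|,\ |\lambda S|,\ \tfrac12|\nabla\kappa|\le\frac{\sqrt\kappa}\lambda,\quad |\nabla H|\le\frac{2\kappa}\lambda,\quad|\nabla P|\le\frac{2\kappa}{\lambda^2}, \tag{3.2}$$

$$\sum_l(\tau J_{il}+\eta^2\partial_{il})P_{lj}=(\tau I-\eta\theta S-\eta^2P^TP)_{ij}, \tag{3.3}$$

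$$\sum_l(\tau\eta^{-1}J_{il}+\eta\partial_{il})H_{lj}=((\theta I-\eta H)P)_{ji}. \tag{3.4}$$

Let $H^{(i)}$ be $H$ formed without row $i$. Put $Q_i=J_i^TH^{(i)}J_i$ and $\kappa_i={\rm tr}\,H^{(i)}$. The Sherman–Morrison formula gives the damped ABS update

$$H=H^{(i)}-\frac{H^{(i)}J_iJ_i^TH^{(i)}}{\lambda^2+Q_i},\qquad Pe_i=\frac{H^{(i)}J_i}{\lambda^2+Q_i},\qquad S_{ii}=\frac1{\lambda^2+Q_i}. \tag{3.5}$$

Also $\max\{1,\kappa\}\le\kappa_i\le\kappa+1$. Finally, if $0\preceq L\preceq I$ and $z$ is Gaussian with any mean and covariance $tI$, then

$$\mathbb E\exp(-vz^TLz)\le(1+2vt)^{-{\rm tr}L/2},\qquad v\ge0. \tag{3.6}$$

**Lemma 3.1.** *For every $p$, $\|\kappa-k\|_p\lesssim1+\sqrt k$. If $k\le2$, then $\mathbb E_\mu\kappa^p\lesssim k^{1/8}$ for $p\ge1$.*

**Proof.** Put $z_i=|Q_i-\kappa|/\sqrt{\kappa_i}$ and $z_i'=(\kappa_i/Q_i)1_{\kappa_i\ge C_p}$, with $C_p$ large. Condition on the other rows. The variance of $Q_i$ under the Gaussian law is at most $2\kappa_i$. Hypercontractivity, (3.6) and Property 2.3(iii) therefore bound $z_i$ and $z_i'$ in $L^{2p}$.

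The function $u(t)=n\lambda^2/(\lambda^2+t)$ is convex and decreasing. It satisfies $u(k)=k$ and $\kappa=n^{-1}\sum u(Q_i)$. If $\kappa<k$, convexity gives $n^{-1}\sum Q_i>k$, and hence $k-\kappa\le\sqrt{k+1}\,n^{-1}\sum z_i$. If $\kappa\ge\max\{k,C_p\}$, then

$$\kappa-k\le\kappa-u(\kappa)=\frac{u(\kappa)}n\sum_i\frac{\kappa-Q_i}{\lambda^2+Q_i}\le\frac{\sqrt k}n\sum_iz_iz_i'.$$

This proves the first assertion.

For the second we use a device of [19]. The number $1/|J^{-1}e_i|$ is the distance from row $i$ to the span of the others, so $\mathbb E_\mu|J^{-1}e_i|^{1/4}\lesssim1$. The law of $J$ is invariant under orthogonal mixing of the first $n-K$ rows, and of the last $K$ rows. Splitting an independent standard Gaussian vector $z$ into these two blocks gives

$$\mathbb E_\mu|J^{-1}|^{1/4}\lesssim\mathbb E|J^{-1}z|^{1/4}\lesssim n^{1/8}.$$

Since $\kappa\le\lambda^2|J^{-1}|^2$, we get $\mathbb E_\mu\kappa^{1/8}\lesssim k^{1/4}$. Now apply the Cauchy–Schwarz inequality and the first assertion. ∎

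**Lemma 3.2.** *Let $\Phi$ be $P1_{\kappa\ge5}$ or $\lambda S1_{\kappa\ge5}$. For every Hilbert space valued $V(J)$, $p\ge2$ and $0<t\le1$,*

$$\|O_t(\Phi\otimes V)\|_{p,0}\lesssim t^{-1/2}\|V\|_{p,0}.$$

**Proof.** Let $J=J^0+\sqrt tZ$, with $J^0$ fixed and $Z$ standard Gaussian. It suffices to prove, for every fixed matrix $L$, that

$$\mathbb E\langle L,\Phi\rangle^2\lesssim|L|^2/t. \tag{3.7}$$

Indeed, duality applied to each coordinate of $V$ then gives $|O_t(\Phi\otimes V)|^2\lesssim t^{-1}O_t|V|^2$.

Consider $P$. Orthogonal transformations on both sides reduce us to diagonal $L$. Put

$$H'=H^{(i)}-H^{(i)}e_ie_i^TH^{(i)}/H^{(i)}_{ii},\qquad Q_i'=J_i^TH'J_i.$$

The matrix $H'$ is independent of row $i$ and satisfies $0\preceq H'\preceq I$. Its trace $\kappa_i'$ is at least $\kappa-1$. By (3.5),

$$H_{ii}=H^{(i)}_{ii}\frac{\lambda^2+Q_i'}{\lambda^2+Q_i},\qquad P_{ii}^2=H^{(i)}_{ii}\frac{Q_i-Q_i'}{(\lambda^2+Q_i)^2}\le\frac{H_{ii}}{Q_i'}.$$

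The Cauchy–Schwarz inequality gives

$$\langle L,\Phi\rangle^2\le\sum_iL_{ii}^2\,\frac{\kappa_i'+1}{Q_i'}\,1_{\kappa_i'\ge4}.$$

Integrating (3.6) in $v$ shows that the conditional mean of $1/Q_i'$ is at most $1/(t(\kappa_i'-2))$. This proves (3.7) for $P$.

For $\lambda S$, symmetrize $L$ and diagonalize it by mixing the rows. Then $\langle L,\lambda S\rangle^2\le\kappa\sum L_{ii}^2/Q_i$, and the same argument applies. ∎

In the next two lemmas we suppose $K>K_1$. The schedule and (3.1) then give

$$K^{1/4000}\lesssim k\le K. \tag{3.8}$$

Put $\ell=\log K$ and $[V]_p=\sqrt\omega\,\|V\|_p+\|\nabla V\|_p$. By (3.2) and Lemma 3.1, $\|P\|_p$ and $\|\lambda S\|_p$ are $\lesssim\sqrt\omega$.

We call $R\in\mathcal P_q$ *reducible of size $s$ in $L^p$* if it is a sum of boundedly many terms of the following kinds. In each, $\Lambda$ is a linear map of bounded norm that does not depend on $J$.

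(a) $\Lambda(P\otimes V)$ or $\Lambda(\lambda S\otimes V)$, with $\sqrt\omega\|V\|_p\lesssim s$.

(b) $\Lambda(\nabla V)$, with $[V]_p\lesssim s$.

(c) Any $V$ with $\|V\|_p\lesssim s\sqrt{k/K}$.

**Lemma 3.3.** *Let $K>K_1$ and $p\ge2$.*

(i) *If $R$ is reducible of size $s$ in $L^{4p}$, then $R=\delta W+e$, where $W\in\mathcal P_q$, $[W]_p\lesssim\ell s$ and $\|e\|_p\lesssim\ell s\sqrt{k/K}$. If $K=n$, one may take for $e$ the average $\mathbb E_JR$ over $J$.*

(ii) *For every $W$, $\|\delta W\|_p\lesssim[W]_{2p}$.*

**Proof.** Put $t_0=K/n$ and $\tilde R=\Delta^{1/2p}R$. Note that $\sqrt{k/K}=(\omega t_0)^{-1/2}$. We claim that

$$\|O_t\tilde R\|_{2p,0}\lesssim s\min\{1,(\omega t)^{-1/2}\},\qquad0<t\le t_0. \tag{3.9}$$

The bound $s$ follows from Hölder's inequality, and terms of kind (c) clearly satisfy (3.9).

By Lemma 3.1 and (3.8), $\mu(\kappa<5)$ is smaller than any fixed power of $1/K$. So the part of a term (a) on this event is of kind (c). Lemma 3.2 handles the other part.

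For (b), write

$$\Delta^{1/2p}\nabla V=\nabla(\Delta^{1/2p}V)-\Delta^{1/2p}\Gamma\otimes V/2p,$$

and use (2.2) and $\|\Gamma\|_{4p}\lesssim t_0^{-1/2}$. This proves (3.9).

Let $\tilde W=\nabla\int_0^{t_0}O_t\tilde R\,dt$, so that $\tilde R=\delta\tilde W+O_{t_0}\tilde R$. By (2.3), $\|\nabla\tilde W\|_{2p,0}\lesssim s$. Writing $O_t=O_{t/2}O_{t/2}$ and using (2.2) and (3.9), we get

$$\|\tilde W\|_{2p,0}\lesssim s\int_0^{t_0}t^{-1/2}\min\{1,(\omega t)^{-1/2}\}\,dt\lesssim\ell s/\sqrt\omega .$$

Take $W=\Delta^{-1/2p}\tilde W$. Then $e=\Delta^{-1/2p}O_{t_0}\tilde R-\langle\Gamma,W\rangle/2p$, and Hölder's inequality gives the stated bounds.

If $K=n$, then $\Delta=1$ and we may integrate up to $\infty$, which leaves $e=\mathbb E_JR$. The additional part is harmless: for $t\ge1$, (2.2) bounds the first two derivatives of $O_tR$ by $Ce^{-t}\|O_{1/2}R\|_{2p,0}$.

For (ii), apply (2.3) to the identity $\Delta^{1/p}\delta W=\delta(\Delta^{1/p}W)+\Delta^{1/p}\langle\Gamma,W\rangle/p$. ∎

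The next lemma converts a divergence in $J$ into a divergence on the sphere. This is where $d_i\ge2$ is essential.

**Lemma 3.4.** *Let $K>K_1$ and $p\ge2$. Put $\vartheta=n^{-1/2}$ if $K=n$, and $\vartheta=\sqrt{k/K}$ otherwise. If $W\in\mathcal P_q$ and $[W]_{8p}\le s$, then*

$$\delta W=D^*Y+\delta W^++e,$$

*where $Y,W^+\in\mathcal P_{q+2}$, $\|Y\|_p\lesssim s$, $[W^+]_p\lesssim\ell k^{-1/2}s$ and $\|e\|_p\lesssim\ell\vartheta s$.*

**Proof.** Define

$$Y_l=\frac2k\sum_{i,j,l'}\gamma_{i1}^{-1}H_{ll'}b^*_{ijl'}W_{ij}.$$

By (2.6), $|Y|\lesssim|H||W|/k$ and $|\nabla Y|\lesssim(|H||\nabla W|+|\nabla H||W|)/k$. In every $L^p$, $|H|\lesssim\sqrt k$ and $|\nabla H|\lesssim\sqrt{k\omega}$. Hence $[Y]_{4p}\lesssim k^{-1/2}s$. We now examine the terms of (2.7).

*The divergence term.* By (2.5), $\hat Y=(\kappa W+WH+V)/k$, where

$$V_{ij}=2\gamma_{i1}\sum_{i',j',l'}\gamma_{i'1}^{-1}b^*_{i'j'l'}\sum_lH_{ll'}b_{ijl}W_{i'j'}.$$

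Since $\|H\|_{\rm op}\le1$, (2.6) gives $|V|\lesssim|W|$ and $|\nabla V|\lesssim|\nabla W|+|\nabla H||W|$. The same bounds hold for $WH$. By Lemma 3.1 and (3.2), the array $W'=W-\hat Y+\eta\check Y$ therefore satisfies $[W']_{4p}\lesssim k^{-1/2}s$.

*The first sum.* By (3.4), it equals $\Lambda((\theta I-\eta H)P\otimes W)/k$ plus a term in which $\partial_{il}$ falls on $W$. Here $\Lambda$ is bounded by (2.6). The latter term is $\lesssim\eta|\nabla W|/k$, again because $\|H\|_{\rm op}\le1$. So the sum is $\Lambda(P\otimes W/k)$, which is of kind (a) and size $s/k$, plus a remainder bounded by

$$C\eta k^{-1}\big((1+|\kappa-k|)|P||W|+|\nabla W|\big).$$

Since $\eta\le\sqrt{k/n}$, this remainder has $L^p$ norm $\lesssim s/\sqrt n$.

*The other terms.* The second sum in (2.7) is of kind (b) and size $k^{-1/2}s$. The derivatives $c_{i,l\alpha}$ in $E^-$ commute with $b^*$, so the estimate used for $V$ gives $|E^-Y|\lesssim|W|/k$. Together with (2.8), this yields $\|E^\pm Y\|_p\lesssim s/\sqrt n$. The term $E^\Gamma Y$ vanishes if $K=n$, and otherwise has norm $\lesssim s\sqrt{k/K}$.

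Thus $\delta W=D^*Y+\delta W'+R+e'$, where $\|e'\|_p\lesssim\vartheta s$ and $R$ is reducible of size $k^{-1/2}s$ in $L^{4p}$. Applying Lemma 3.3 to $R$ finishes the proof. ∎

**Theorem 3.1.** *Suppose that* (A) *holds. At every cooling step there is a field $X\in\mathcal P_q$, with $q$ absolute, such that*

$$h=D^*X+e,\qquad\|X\|_2+\|e\|_{14}\le{\rm poly},$$

*and the following estimates hold.*

(i) *If $K=K_1$, then $\|e\|_2\lesssim m^{1/64}+m^{1/2}$.*

(ii) *If $K_1<K<n$, then $\|e\|_2\lesssim K^{-9/20}$.*

(iii) *If $K=n$, then $\mathbb E_\mu(|e|_G-C\eta)_+^{14}\lesssim n^{-2}$, where $C=C(\varrho)$.*

**Proof.** Put $g_i=G_i(e_0)/\gamma_{i0}$ and $\tilde\xi_i=\gamma_{i0}\xi_i$. We begin with the damped Newton field $X^0=\tau^{-1/2}\eta Pg$. For this field, $\hat X^0$, $\check X^0$ and $E^-X^0$ vanish. By (2.7) and (3.3), $h-D^*X^0=R^0+e^0$, where

$$\begin{aligned}R^0&=\tau^{-1/2}\eta\theta\,\tilde\xi^TSg+\sum\gamma_{i1}B_{ijl}\partial_{ij}X^0_l+E^+X^0,\\ e^0&=\tau^{-1/2}\eta^2\tilde\xi^TP^TPg-E^\Gamma X^0.\end{aligned} \tag{3.10}$$

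In case (i) take $X=X^0$. By (3.1) and (3.2),

$$|e|\lesssim\frac m{k^2}\big((1+|\theta|)\sqrt\kappa+\kappa\big)+(1+|\Gamma|)\frac{\eta\sqrt n}k\sqrt\kappa .$$

Here $m\le K^{1/20}$ and $k\asymp\sqrt m$. So $\theta$ and $(1+|\Gamma|)\eta\sqrt n/k$ have bounded moments, and $\|e\|_2\lesssim\|\sqrt\kappa+\kappa\|_4$. Lemma 3.1 gives (i), and also the polynomial bounds.

Now let $K>K_1$ and $s_0=\eta\omega=m/k$. For every $p$ we have $[X^0]_p\lesssim s_0$ and

$$\sqrt\omega\,\|\tau^{-1/2}\eta\theta/\lambda\|_p\lesssim s_0(k^{-1/2}+\eta).$$

Hence the three terms of $R^0$ are of kinds (a), (b) and (c), with size $s_0$. Also $|P^TP|\le|S|$ gives $\|e^0\|_p\lesssim\vartheta s_0$.

Choose $p$ large. Apply Lemma 3.3 to write $R^0=\delta W+e^1$, and then apply Lemma 3.4 repeatedly. By (3.8), each application gains a factor $\lesssim K^{-1/10^4}$. After a bounded number of applications, the remaining divergence has $L^{14}$ norm $\lesssim1/K$, by Lemma 3.3(ii). Let $X$ be the sum of $X^0$ and the fields $Y$. Then

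$$h=D^*X+e^1+e^2,\qquad\|e^2\|_{14}\lesssim\ell^2\vartheta s_0+1/K.$$

In case (ii), $\vartheta s_0\lesssim m^{3/4}K^{-1/2}\le K^{3/80-1/2}$ and $\|e^1\|_{14}\lesssim\ell\vartheta s_0$. This proves (ii).

In case (iii), $s_0\le\min\{2\sqrt m,n/m\}\lesssim n^{1/3}$, so $\|e^2\|_{14}\lesssim n^{-1/7}$. We take $e^1=\mathbb E_JR^0$. Orthogonal invariance of $J$ shows that $\mathbb EP=0$, that $\mathbb E(\theta S)$ is scalar, and that

$$\mathbb E\,\partial_{ij}P_{li'}=\mathbb EJ_{ij}P_{li'}=\delta_{ii'}\delta_{jl}(n-\mathbb E\kappa)/n^2.$$

Therefore $e^1=\sum_ig_i(\alpha_1\tilde\xi_i+\alpha_2\gamma_{i1}{\rm tr}B_i)$, where

$$\alpha_1=\frac{\eta\,\mathbb E(\theta\kappa)}{\sqrt\tau\,n\lambda^2},\qquad\alpha_2=\frac{\eta(n-\mathbb E\kappa)}{\sqrt\tau\,n^2}.$$

By (3.1) and Lemma 3.1,

$$\sqrt n|\alpha_1|\lesssim\eta\sqrt n(1+\eta\sqrt k)/k\lesssim n^{-1/6}+\eta.$$

Also $n|\alpha_2|\lesssim\eta$. This is clear for $\tau\ge1/2$. For $\tau<1/2$ we have $k\ge n/2$, so $n-\mathbb E\kappa\le n^2/\lambda^2\le4\tau n$.

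Finally, the Gaussian vectors $\xi$ and $({\rm tr}B_i/\sqrt n)_i$ have length at most $2\sqrt n$ outside an event of exponentially small probability. This proves (iii). ∎

All the constructions above commute with the orthogonal group of $e_0^\perp$. Thus $X$ defines a tangent field on $\mathbb S$, and $e$ defines a rotation invariant function of $(U,G,x)$.

## §4. The Sampling Theorem

Let $\mu_j$ be the planted law for $w_j$. For fixed $U$, the kernel $\Pi_j$ is reversible for $w_j$. So it is a self-adjoint contraction on $L^2(\mu_j)$ and a contraction on every $L^p(\mu_j)$.

**Lemma 4.1.** *If $C_0$ is large enough, the field of Theorem 3.1 satisfies $\|\Pi_jD^*X\|_{L^2(\mu_j)}\le(nd)^{-10}$.*

**Proof.** We omit $j$ and use the full $L^p(\mu)$ norms. Put $\psi=\Pi\,{\rm sign}(\Pi D^*X)$. Then $|\psi|\le1$ and $\|\Pi D^*X\|_{L^1}=\mathbb E_\mu\psi D^*X$.

Let $y$ be the proposal from $x$. The one-step kernel has spectrum in $[0,1]$, and $t^{2M}(1-t)\le1/M$ there. Hence

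$$\mathbb E_\mu\big[\min\{1,w(y)/w(x)\}(\psi(y)-\psi(x))^2\big]\le4/M. \tag{4.1}$$

The Gaussian vector of the proposal has length at most $nd$, except with probability at most $e^{-nd}$. Fix such a pair $x,y$. Then $1-\langle x,y\rangle^{2d_i}\le\eta^2/n^2$.

Under the Kostlan law multiplied by $\varphi(x)$, Gaussian regression of $U(y)$ on $U(x)$ gives

$$\log\frac{\varphi(x)}{\varphi(y)}\le\frac{|\xi||\xi'|}n+\frac{|\xi'|^2}{2n^2},$$

where $\xi,\xi'$ are independent standard Gaussian vectors. So $\mathbb E\varphi(x)^{7/2}\varphi(y)^{-5/2}\lesssim1$. At any one point, $\varphi$ and $\Delta$ are independent. Hölder's inequality and (2.1) give

$$\mathbb E\frac{w(x)^2}{w(y)}\le(\mathbb E\Delta^8)^{1/4}(\mathbb E\Delta^{-4})^{1/4}\big(\mathbb E\varphi(x)^{7/2}\varphi(y)^{-5/2}\big)^{1/2}\le{\rm poly}.$$

Split according to whether $w(y)\ge M^{-1/2}w(x)$. By (4.1) and Markov's inequality,

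$$\beta^2:=\mathbb E_\mu(\psi(y)-\psi(x))^2\le M^{-1/2}{\rm poly}+4e^{-nd}.$$

Let $\bar\psi(x)$ be the average of $\psi(y)$ over the proposal. Then $\|\psi-\bar\psi\|_{L^2}\le\beta$. Differentiating the Gaussian density gives $\|D\bar\psi\|_{L^2}\le\eta^{-1}(nd)^3\beta$. Since $\eta\ge A^{-10}$,

$$\mathbb E_\mu\psi D^*X=\mathbb E_\mu(\psi-\bar\psi)D^*X+\mathbb E_\mu\langle D\bar\psi,X\rangle\le\beta\,{\rm poly}.$$

Interpolation with $\|\Pi D^*X\|_{L^4}\le{\rm poly}$ proves the lemma. ∎

From now on $F$ is random too, so the systems $F_{\tau_j}$ have independent increments. Let $\mathcal F_j$ be the history of one run up to $(F_{\tau_j},x_j)$. Put

$$\bar r_j(x)=\mathbb E[r_j(x)\mid F_{\tau_j}],\qquad v_j=\mathbb E[\hat r_j^2\mid\mathcal F_j].$$

The variable $v_j$ is a function of $(F_{\tau_j},x_j)$.

**Lemma 4.2.** *At a cooling step, let $\epsilon_j=M^{-1}n\eta^21_{K<n}+M^{-3/2}{\rm poly}$. Then $\mathbb E_{\mu_j}|\bar r_j-1|\lesssim\epsilon_j$, and*

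$$v_j\le1+3M^{-1}|\Pi_jh|_G^2+z_j,\qquad z_j\ge0,\quad\mathbb E_{\mu_j}z_j\lesssim\epsilon_j.$$

**Proof.** The increment of the system is $M^{-1/2}\eta G$. The ratio of the factors $\varphi$ is

$$(1-1/M)^{-n/2}\exp\Big(\frac{\tau|\xi|^2}2-\frac{|\sqrt\tau\xi+M^{-1/2}G(x)|^2}{2(1-1/M)}\Big).$$

Its mean over $G$ is exactly 1. It equals $1-M^{-1/2}h$ up to $M^{-1}{\rm poly}$ in $L^4$.

If $K<n$, there is a second factor $\Delta(J\cos t+Z\sin t)/\Delta(J)$. Here $t^2\lesssim\eta^2/M$, and $Z$ is the normalized Jacobian of $G$, which is independent of $G(x)$. Its first derivative at $t=0$ is $\langle\Gamma,Z\rangle$. By Property 2.3(i) and homogeneity, the mean over $Z$ of its second derivative is $K|\Gamma|^2-(n-K)$.

The nonzero rows of $\Gamma$ form the transposed pseudoinverse of the first $n-K$ rows of $J$. So the first three derivatives of $\Delta$ are bounded by $n^C\Delta(1+|\Gamma|)^3$. Under the unweighted law, $J\cos t+Z\sin t$ is standard Gaussian for every $t$. By Hölder's inequality and (2.1), the Taylor remainders of orders two and three are therefore at most $t^2{\rm poly}$ and $t^3{\rm poly}$ in $L^4(\mu_j)$.

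This gives the bound on $\bar r_j$, and also the expansion

$$r_j-1=-M^{-1/2}h+t\langle\Gamma,Z\rangle+O_{L^2}(M^{-1}{\rm poly}).$$

Since the $y_\nu$ are independent,

$$v_j\le1+2\Pi_j(\bar r_j-1)+|\Pi_j(r_j-1)|_G^2+M^{-1}\Pi_j|r_j-1|_G^2.$$

Insert the expansion and use $\mathbb E_{\mu_j}|\Gamma|^2\lesssim n$. ∎

**Lemma 4.3.** *If $C_0$ is large enough, then $\mathbb E[\Omega_T1_{\Omega_T>n^5}]\to0$.*

**Proof.** Given the Brownian path and $x_j$, the mean of $\hat r_jf(x_{j+1})$ is $\Pi_j(r_jf)(x_j)$. By induction,

$$\mathbb E[\Omega_jf(x_j)\mid(F_\tau)]=\int fw_j\,dx, \tag{4.2}$$

where $dx$ is the uniform probability on $\mathbb S$. Thus $\mathbb E^*[\cdot]=\mathbb E[\Omega_T\,\cdot]$ defines a probability $\Pr^*$.

We first compare the marginals of $\Pr^*$ with the laws $\mu_j$. Let $\beta_j=1$ at a cooling step, and $\beta_j=K_i^{3/4}$ at the pivot step leaving $K_i$. Put

$$\rho_j=\prod_{l\ge j}\beta_l,\qquad\Theta_j=\prod_{l\ge j}\min\{1,\beta_l/\bar r_l(x_{l+1})\}.$$

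Since $K_{i-1}\le K_i^{1/10}$, we have $\rho_j\le K_i^{5/6}$ while $K=K_i$. While $K=K_1$, we have $\rho_j=K_1^{3/4}$. Moreover,

$$\mathbb E\big[\hat r_l\min\{1,\beta_l/\bar r_l(x_{l+1})\}\mid\mathcal F_l\big]=\Pi_l(\min\{\bar r_l,\beta_l\})(x_l)\le\beta_l.$$

Iterating gives $\mathbb E[\Omega_T\Theta_j\mid\mathcal F_j]\le\rho_j\Omega_j$. By (4.2), every nonnegative function $f$ of $(F_{\tau_j},x_j)$ satisfies

$$\mathbb E^*[\Theta_0f]\le\rho_j\mathbb E_{\mu_j}f. \tag{4.3}$$

In the same way, the identity $1-\Theta_0=\sum(\Theta_{j+1}-\Theta_j)$ gives

$$\mathbb E^*(1-\Theta_0)\le\sum_j\rho_{j+1}\mathbb E_{\mu_j}(\bar r_j-\beta_j)_+. \tag{4.4}$$

By (2.1), the pivot step leaving $K_i$ contributes $\lesssim K_i^{1/12}K_i^{1/2}K_i^{-3/4}=K_i^{-1/6}$ to (4.4).

The cooling steps contribute $\lesssim\sum\rho_j\epsilon_j$. The numbers $\eta_j^2/M$ are the decrements of $\eta^2$, and $n\eta\le n^{1/200}$ when $K<n$. Hence

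$$\sum\rho_j\epsilon_j\lesssim n^{1/12}n^{-1+1/100}+M^{-1/2}{\rm poly}=o(1). \tag{4.5}$$

So $\mathbb E^*(1-\Theta_0)\to0$.

Next we bound the product $V=\prod_jv_j$. At the pivot step leaving $K_i$ we have $v_j\le\Pi_j(r_j^2)$. By (4.3) and (2.1), $\mathbb E^*[\Theta_01_{v_j>K_i^2}]\lesssim K_i^{-2/3}$. Therefore, with $\Pr^*$-probability $1-o(1)$, the pivot steps contribute at most $\prod K_i^2\le n^3$ to $V$.

For the cooling steps we estimate $\sum_jM^{-1}\mathbb E^*[\Theta_0|\Pi_jh|_G^2]$. By Lemma 4.1 and (4.3), the parts $D^*X$ contribute $o(1)$. The parts $e$ are bounded by Theorem 3.1 as follows.

* For $K=K_1$, the numbers $m_j\le K_1^{1/20}$ decrease geometrically with ratio $(1-1/M)^{1/2}$. The contribution is
$$\lesssim K_1^{3/4}\sum_jM^{-1}(m_j^{1/32}+m_j)\lesssim K_1^{4/5}.$$
* For $K=K_i$ with $2\le i\le I$, there are $O(M\log K_i)$ steps. The contribution is $\lesssim K_i^{5/6-9/10}\log K_i$, and the sum over $i$ is bounded.
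* For $K=n$, we have $|\Pi_je|_G\le C\eta+f$, where $f=\Pi_j(|e|_G-C\eta)_+$. By (4.3),
$$\mathbb E^*[\Theta_0f^2]\le(\rho_j\mathbb E_{\mu_j}f^{14})^{1/7}\lesssim n^{-1/7}.$$
There are $O(M\log n)$ such steps, and $\sum\eta_j^2/M\le1$. The contribution is bounded.

With Lemma 4.2 and (4.5), this gives

$$\mathbb E^*\Big[\Theta_0\sum_{\rm cooling}(v_j-1)_+\Big]\lesssim(\log n)^{4/5}.$$

By Markov's inequality, the cooling steps contribute at most $n$ to $V$, with $\Pr^*$-probability $1-o(1)$. Thus $\Pr^*(V>n^4)\to0$.

Finally, $\Omega_j^2/\prod_{l<j}v_l$ is a martingale. Its mean is $\mathbb Ew_0^2=(1-n^{-2})^{-n/2}\le2$. Hence

$${\Pr}^*(\Omega_T>n^5,\ V\le n^4)\le n^{-1}\mathbb E[\Omega_T^2/V]\le2/n.$$

This proves the lemma. ∎

For $\zeta\in\mathcal Z$, let $p_F(\zeta)$ be the probability, given $F$, that Algorithm (S) returns an initial point for $\zeta$.

**Theorem 4.1.** *Suppose that* (A) *holds and that $C_0$ is a sufficiently large absolute constant. Then Algorithm* (S) *uses at most $N(nd)^C$ operations, with $C$ absolute, and*

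$$\Pr(\mathcal Z=\emptyset)+\mathbb E\sum_{\zeta\in\mathcal Z}\Big|p_F(\zeta)-\frac1{\#\mathcal Z}\Big|\longrightarrow0\qquad(n\to\infty),$$

*uniformly in the degrees allowed by* (A).

**Proof.** The algorithm simulates $n^6(T+1)$ systems and makes $O(n^6TM^2)$ evaluations of a weight. Each costs $N\,{\rm poly}$. This gives the cost bound.

Let $\eta\le A^{-10}$ and $\tau$ now denote the final values of the schedule. Call a run *good* if $\Omega_T\le n^5$ and

$$\max_{\mathbb S}|F|\le A,\quad\max_{\mathbb S}|F-F_\tau|\le\eta A,\quad|F_\tau(x_T)|\le\eta A,\quad\sigma_{\min}(J(x_T))\ge4/A. \tag{4.6}$$

We claim that $\Pr^*({\rm good})\to1$. By (4.2), under $\Pr^*$ the pair $(U,x_T)$ has the planted law with $K=0$, and $(F-F_\tau)/\eta$ is an independent Kostlan system. Planting changes only the tensors of orders 0 and 1. Their contribution to $\max_{\mathbb S}|U|$ is at most $\eta|\xi|+|J|$, which is $O(n)$ with probability $1-o(1)$. Property 2.2 therefore gives the first two conditions. The third holds because $F_\tau(x_T)=\sqrt\tau\eta\xi$.

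For Gaussian $J$, $\Pr(\sigma_{\min}(J)<t)\lesssim t\sqrt n$ [19]. Since $\mathbb E\Delta_0^2\lesssim\sqrt n$, the last condition fails with $\Pr^*$-probability $\lesssim\sqrt{n/A}$. Lemma 4.3 completes the proof of the claim.

By Property 2.2, (4.6) implies (1.2). Fix $F$, $F_\tau$ and $\zeta$, and consider the initial points for $\zeta$ that satisfy (4.6). Any two of them, $x$ and $x'$, are within distance $8A^{-8}$. Taylor's formula then gives $|F_\tau(x)-F_\tau(x')|\ge|x-x'|/A$. So $F_\tau$ is injective on this set. The change of variables $y=F_\tau(x)$ and Property 2.1 bound the integral of $w_T$ over the set by

$$\frac{\int_{\mathbb R^n}\eta^{-n}e^{-|y|^2/2\eta^2}dy}{{\rm vol}(\mathbb S)\,\tau^{n/2}(d_1\cdots d_n)^{1/2}\,\mathbb E|\det J|}=\frac{\tau^{-n/2}}{\mathcal N}.$$

Let $\pi(\zeta)=\mathbb E[\Omega_T1_{\{\text{good, with zero }\zeta\}}\mid F]$. By (4.2), $\pi(\zeta)\le\tau^{-n/2}/\mathcal N$, and $\tau^{-n/2}\to1$. On the other hand, $\mathbb E\sum\pi(\zeta)=\Pr^*({\rm good})\to1$ and $\mathbb E\#\mathcal Z=\mathcal N$. Therefore

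$$\mathbb E\sum_\zeta|\pi(\zeta)-1/\mathcal N|\to0. \tag{4.7}$$

Let $\bar\Omega$ be the mean of the $n^6$ final weights. Given $F$, the runs are independent, and $\mathbb E[\Omega_T^21_{\rm good}]\le n^5$. Hence

$$\mathbb E\Big|\bar\Omega-\sum_\zeta\pi(\zeta)\Big|\le n^{-1/2}+{\Pr}^*(\text{not good})\to0.$$

With (4.7) and Property 2.1, this gives $\mathbb E|\bar\Omega-1|\to0$.

Let $p'(\zeta)$ be the probability, given $F$, that Step 3 selects a good run with zero $\zeta$. Each run is selected with probability $\Omega_T/(n^6\bar\Omega)$, so

$$\sum_\zeta|p'(\zeta)-\pi(\zeta)|\le\mathbb E\big[|\bar\Omega-1|\mid F\big].$$

Also $p'\le p_F$, $\sum p_F\le1$ and $\mathbb E\sum p'\to1$. It follows that

$$\mathbb E\sum_\zeta|p_F(\zeta)-1/\mathcal N|\to0. \tag{4.8}$$

By Property 2.1, $\mathcal Z$ is nonempty with probability $1-o(1)$, and $\mathcal N$ may be replaced by $\#\mathcal Z$ in (4.8). ∎

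Computing all complex zeros means computing $d_1\cdots d_n=\mathcal N^2/4$ points. The next theorem shows that almost all real zeros can be obtained at a cost proportional to their own number, up to a polynomial factor.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, apply Algorithm* (S) *independently $\lceil n\mathcal N\rceil$ times to the same $F$. With probability $1-o(1)$, the outputs contain initial points for $(1-o(1))\#\mathcal Z$ distinct zeros, and the total cost is at most $N(nd)^C\#\mathcal Z$, with $C$ absolute.*

**Proof.** By (4.8), the expected number of zeros with $p_F(\zeta)<1/(2\mathcal N)$ is $o(\mathcal N)$. Every other zero is missed with probability at most $e^{-n/2}$. So the expected number of missed zeros is $o(\mathcal N)$. Markov's inequality and Property 2.1 give both assertions. ∎
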